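\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\z}{\mathbf z}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[Adjust or Drop]{Adjust or Drop: A Two-Thirds Rule for Instrumental
Variable Estimation with Pseudo-Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A candidate instrument with a direct effect on the outcome should be adjusted
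for. An outcome-informed pseudo-instrument, of the kind used to stress-test
TEAM-IV, should be dropped. We ask how many invalid candidates can be
tolerated when the analyst knows neither which they are nor of which kind, and
we give the exact answer for every dependence graph of the instruments. The
causal effect is identified with at most $f$ invalid candidates if and only if
$2f$ is smaller than an explicit domination number of the graph. For
independent instruments this is the majority rule. For every connected graph,
more than two thirds of the candidates must be valid. That fraction suffices
for instruments forming a Markov chain, whereas under compound symmetry one
invalid candidate is already too many. For Gaussian chains we give a
polynomial-time estimator and a finite-sample confidence set that reach the
two-thirds threshold using only windows of three instruments. The guarantees
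hold even if the pseudo-instruments are constructed after the whole sample has
been seen.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Invalid Instruments and the Majority Rule}
Instrumental variable (IV) methods estimate the effect of an exposure on an
outcome when the two share unmeasured causes. In Mendelian randomization the
candidate instruments are genetic variants, and some of them may be
pleiotropic, acting on the outcome directly. In the linear model the causal
effect remains identified if more than half of the candidates are valid
\citep{kang2016}. Methods built on this rule, or on its plurality refinement,
keep the candidates that they judge invalid in the outcome equation as
covariates \citep{kang2016,guo2018,windmeijer2021}.

\subsection{Outcome-Informed Pseudo-Instruments}
\citet{alberding2026} propose TEAM-IV, which searches for jointly valid
instruments by fitting models over contiguous windows. In one validation study
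they add eight genotype-like columns, manufactured from the exposure and the
outcome, to eight real variants. TEAM-IV classifies all eight manufactured
columns as invalid and retains all eight real ones. Its estimate nevertheless
moves from $2.19$ to an average of $1.21$, because the manufactured columns are
then used as covariates. Dropping them would have restored the original value.

Dropping is not a general remedy. If a pleiotropic variant is dropped, its
direct effect passes to the valid variants correlated with it. The analyst must
therefore decide which candidates are invalid and also what to do with each
one. This raises our question: what replaces the majority rule when the
instruments are correlated and some candidates may be pseudo-instruments? We
place no restriction on how a pseudo-instrument is generated. The term thus
also covers a candidate that is a consequence of the outcome, and a valid
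variant whose genotyping errors depend on the outcome.

\subsection{Existing Methods}
The conflict between adjusting and dropping is known. \citet{silva2017} observe
that conditioning on one collider can invalidate every instrument used by the
method of \citet{kang2016}. They use independent non-Gaussian errors to detect
bad conditioning variables. The closest work is that of \citet{apfel2026}, who
allow each invalid instrument to be a confounder or a collider. Extending
\citet{masten2021}, they take a union over all $2^L$ patterns of types for $L$
candidates and obtain a set that contains the causal effect whenever some
relevant instrument is valid. Their target is a set, and ours is the exact
boundary of point identification.

Majority rules are available when invalidity has one known form, either sparse
direct effects \citep{kang2016} or sparse covariances with the structural error
\citep{penn2024}. The confidence intervals of \citet{kang2022} and
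\citet{guo2023} concern the first form. To our knowledge, no sharp threshold
has been given for the two forms together.

\subsection{Contributions}
We prove three main results. First, Theorem~\ref{thm:id} gives a necessary and
sufficient condition for identification, for every graph and all bounds on the
two kinds of invalid candidates. Second, Theorem~\ref{thm:conn} shows that
every connected graph requires more than two thirds of the candidates to be
valid. Third, Theorem~\ref{thm:est} attains this fraction for Markov chains, in
finite samples and without a search over patterns. We then apply these results
to the three covariance designs of the TEAM-IV simulations. Proofs are in the
appendices.

\section{Model and Identification}\label{sec:model}

Write $[L]=\{1,\dots,L\}$ and let $\G$ be a graph on $[L]$. The outcome $y$,
the exposure $d$ and the genuine instruments $\z^\circ\in\mathbb R^L$ have mean
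zero and finite variance. For $j\in S\subseteq[L]$, let $\gamma_{j\mid S}$ be
the coefficient of $z^\circ_j$ in the population linear projection of $d$ on
$\z^\circ_S$. The usual first-stage coefficient is
$\gamma_j^\star=\gamma_{j\mid[L]}$.

\begin{assumption}[Linear IV model]\label{ass:model}
We have
\[
y=d\beta^\star+\z^{\circ\top}\ba^\star+\epsilon,
\qquad \E[\epsilon\mid\z^\circ]=0 .
\]
The matrix $\bS=\Var(\z^\circ)$ has an inverse $\bO$, and $\Omega_{jk}=0$
whenever $j\ne k$ are not adjacent in $\G$.
\end{assumption}

\begin{assumption}[Relevance]\label{ass:rel}
$\gamma_{j\mid S}\ne0$ for all $j\in S\subseteq[L]$.
\end{assumption}

\begin{assumption}[Pseudo-instruments]\label{ass:pseudo}
Let $A^\star=\{j:\alpha_j^\star\ne0\}$. We observe $(y,d,\z)$, where
$z_j=z_j^\circ$ outside a set $P^\star$ disjoint from $A^\star$. The variables
$z_j$ with $j\in P^\star$ are arbitrary.
\end{assumption}

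Assumption~\ref{ass:model} is the model used by TEAM-IV, with $\G$ recording
the partial correlations among instruments. Assumption~\ref{ass:rel} says that
an instrument stays relevant whichever others are dropped. For fixed $\bS$ it
excludes only finitely many hyperplanes of first-stage coefficients. Candidates
outside $A^\star\cup P^\star$ are \emph{valid}. A \emph{model} is a joint
distribution, together with its parameters, that satisfies the three
assumptions. The effect is \emph{identified} in a class of models if any two
members with the same law of $(y,d,\z)$ have the same $\beta^\star$.

\subsection{The exact threshold}
For $U\subseteq[L]$, let $N[U]$ consist of $U$ and its neighbors, and let
$c(U)$ be the number of connected components of the induced graph $\G[U]$.
Define
\[
w(U)=|U|+c(U)+\bigl(L-|N[U]|\bigr),
\qquad
\kappa(\G)=\min_{U\subseteq[L]}w(U).
\]
Replacing $c(U)$ by $|U|$ would give the Roman domination number of
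\citet{cockayne2004}, which is therefore an upper bound on $\kappa(\G)$.

\begin{theorem}[Identification threshold]\label{thm:id}
Let $s,t,f$ be nonnegative integers.
\begin{enumerate}
\item[(a)] Among models with $|A^\star|+|P^\star|\le f$, the effect is
identified if and only if $2f<\kappa(\G)$.
\item[(b)] Among models with $|A^\star|\le s$ and $|P^\star|\le t$, the effect
is identified if and only if no set $U$ satisfies
\[
|U|\le 2t,\qquad c(U)\le 2s,\qquad w(U)\le2(s+t).
\]
\item[(c)] Suppose the condition in (a) or (b) fails. Let $\beta\ne\beta'$, and
let $\mu$ be any regular instrument distribution, as defined in
Appendix~\ref{app:id}. The class then contains two models with effects $\beta$
and $\beta'$ and the same observed law. In both, $\z^\circ$ and $\z$ have
distribution $\mu$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. Two competing explanations of the data may
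disagree about the type of one candidate, so that one adjusts for it and the
other drops it. Each explanation counts it once as invalid. All of its
neighbors can then be valid in both explanations while pointing to different
causal effects. By part (c), the threshold does not improve if the distribution
of the genuine instruments is known exactly.

\subsection{The two-thirds rule}
For a graph without edges, $\kappa(\G)=L$ and part (a) is the majority rule.
Connected graphs always require more.

\begin{theorem}[Connected graphs]\label{thm:conn}
If $\G$ is connected, then $\kappa(\G)\le\lceil2L/3\rceil$, with equality for
the path $1,2,\dots,L$. Hence identification with at most $f$ invalid
candidates requires $L>3f$ for every connected graph, and this condition is
sufficient for the path.
\end{theorem}

\section{The Adjust-or-Drop Method}\label{sec:method}

We now take $\G$ to be the path, a simple model for variants ordered along a
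chromosome. The correlations are unknown. The data are the columns
$\mathbf y,\mathbf d,\z_1,\dots,\z_L\in\mathbb R^n$, and we add two dummy
columns $\z_0=\z_{L+1}=\mathbf 0$. The sample partial correlation of two
columns is the cosine between their least-squares residuals on the conditioning
columns. It is taken to be zero if either residual vanishes. For a level
$\eta\in(0,1)$, set
\[
\lambda=\sqrt{\frac{2\log(4L^3/\eta)}{n-2}} .
\]

\subsection*{Key stages of the method}
\begin{enumerate}
\item Test every window of three candidates
\item Count the candidates that must be dropped or adjusted for at each effect
value
\item Estimate the causal effect by minimizing the count
\end{enumerate}

\subsection{Testing windows}
A \emph{window} is a triple $(i,j,k)$ with $0\le i<j<k\le L+1$. Its indices
need not be consecutive. It is \emph{admissible} if its non-dummy columns are
linearly independent and the sample partial correlation of $\z_i$ and $\z_k$
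given $\z_j$ is at most $\lambda$ in absolute value. Its center $j$ is
\emph{flagged at $b$} if the sample partial correlation of
$\mathbf y-b\mathbf d$ and $\z_j$ given $(\z_i,\z_k)$ exceeds $\lambda$ in
absolute value. The first test checks the Markov property, and the second
checks for a direct effect.

\subsection{Counting invalid candidates}
A \emph{retained sequence} is a sequence $0=j_0<j_1<\dots<j_m<j_{m+1}=L+1$
whose windows $(j_{u-1},j_u,j_{u+1})$, $1\le u\le m$, are all admissible. Its
cost at $b$ is the number $L-m$ of dropped candidates plus the number of these
windows whose center is flagged at $b$. Let $\widehat N(b)$ be the smallest
cost.

This is a shortest-path problem on pairs of indices. An admissible window gives
a step from $(i,j)$ to $(j,k)$, of length $k-j-1$ plus one if $j$ is flagged. A
path starts at some $(0,j)$, at cost $j-1$, and ends at some $(i,L+1)$. One
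evaluation therefore takes $O(L^3)$ operations. Each flag is determined by a
quadratic inequality in $b$, so $\widehat N$ is a step function with $O(L^3)$
breakpoints. The whole function can be computed in $O(nL^2+L^6)$ operations.

\subsection{Estimating the causal effect}
Let $\widehat\beta$ be any minimizer of $\widehat N$. It requires no bound on
the number of invalid candidates. Given such a bound $f$, define
\[
\mathcal C_f=\{b:\widehat N(b)\le f\}.
\]
The idea of collecting effect values at which few instruments look invalid is
that of the searching interval of \citet{guo2023}. The use of local windows
comes from \citet{alberding2026}.

\begin{assumption}[Gaussian chain]\label{ass:gauss}
The graph $\G$ is the path, $L\ge3$ and $n\ge4$. The $n$ copies of
$(\z^\circ,d,\epsilon)$ are independent and nonsingular Gaussian. The genuine
instruments have unit variance, and neighboring ones have correlation at most
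$\bar\rho<1$ in absolute value. The set $P^\star$ and its columns may depend on
the whole sample.
\end{assumption}

Put $f^\star=|A^\star|+|P^\star|$, $\sigma_d^2=\Var(d)$,
$\sigma_r^2=\Var(y-d\beta^\star)$ and
$\gamma_{\min}=\min\{|\gamma_{j\mid S}|:j\in S,\ |S|\le3\}$.

\begin{theorem}[Estimation at the two-thirds threshold]\label{thm:est}
Suppose Assumptions~\ref{ass:model}--\ref{ass:gauss} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, we have
$\widehat N(\beta^\star)\le f^\star$.
\item[(b)] There are constants $c_0,C_0>0$, depending only on $\bar\rho$, with
the following property. If $\lambda\le c_0\gamma_{\min}/\sigma_d$, then with
probability at least $1-\eta$ every $b$ with $\widehat N(b)<L-2f^\star$
satisfies
\begin{equation}\label{eq:rate}
|b-\beta^\star|\le C_0\,\frac{\sigma_r}{\gamma_{\min}}\,\lambda .
\end{equation}
\end{enumerate}
In particular, if $f^\star\le f$, then $\mathcal C_f$ has coverage at least
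$1-\eta$. If also $3f<L$ and $\lambda\le c_0\gamma_{\min}/\sigma_d$, then with
probability at least $1-2\eta$ the bound \eqref{eq:rate} holds for
$\widehat\beta$ and for every point of $\mathcal C_f$.
\end{theorem}

Coverage requires no lower bound on instrument strength, and neither part
requires the direct effects to be separated from zero. Letting the windows skip
candidates matters here. A pseudo-instrument enters three of the fixed windows
$(j-1,j,j+1)$, so a majority vote over fixed windows is guaranteed only for
$f<L/6$.

\section{Application to the TEAM-IV Designs}\label{sec:designs}

\subsection{Thresholds under common covariance structures}

\begin{corollary}\label{cor:designs}
The conditions in Table~\ref{tab:designs} are necessary and sufficient for
identification. If $j\ne k$ are adjacent exactly when $|j-k|\le q$, where
$q\ge1$, the condition under a total bound $f$ is $L>(2q+1)f$. If $\G$ consists
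of $B$ disjoint complete blocks, each of size at least two, it is $B>f$.
\end{corollary}

\begin{table}[h]
\centering
\caption{Identification under the three covariance designs of
\citet{alberding2026}, for $L\ge2$ candidates.}\label{tab:designs}
\begin{tabular}{llll}
\toprule
Design & Graph & $|A^\star|\le s$, $|P^\star|\le t$ &
$|A^\star|+|P^\star|\le f$\\
\midrule
Independent & No edges & $L>2(s+t)$ & $L>2f$\\
Autoregressive & Path & $L>2(s+t)+2\min(s,t)$ & $L>3f$\\
Compound symmetric & Complete & $L>2(s+t)$ and $st=0$ & $f=0$\\
\bottomrule
\end{tabular}
\end{table}

If $s=0$ or $t=0$, all three rows reduce to the majority rule. When the types
are unknown, ten candidates tolerate four, three and zero invalid ones,
respectively. The three Gaussian designs are regular by Lemma~\ref{lem:proj},
so Theorem~\ref{thm:id}(c) applies to their exact covariance matrices.

\subsection{Replacing every third instrument}
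Theorem~\ref{thm:id} is a worst-case statement, and its proof chooses the first
stage. For chains with unknown correlations, no special first stage is needed.

\begin{proposition}\label{prop:attack}
Let $L=3f$. Take a population satisfying Assumptions~\ref{ass:model}
and~\ref{ass:gauss}, with positive neighboring correlations, all
$\gamma_j^\star>0$ and $\ba^\star=\mathbf 0$. Let $X=\{2,5,\dots,L-1\}$ and
$H=[L]\setminus X$, and put
\[
\varrho_x=\Cov(z^\circ_{x-1},z^\circ_{x+1}),
\qquad
Q=\sum_{x\in X}\gamma_{x-1\mid H}\,\gamma_{x+1\mid H}\,
\frac{1-\varrho_x^2}{\varrho_x}.
\]
Suppose $b\ne\beta^\star$ and $(b-\beta^\star)^2Q<\Var(y-bd\mid\z_H^\circ)$.
Then the instruments in $X$ can be replaced so that the observed law is exactly
that of a chain model with effect $b$, direct effects only on $X$, and no
pseudo-instruments. The inequality holds for all $b$ near $\beta^\star$. It
holds for every $b$ if $Q<\Var(d\mid\z_H^\circ,\epsilon)$.
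\end{proposition}

Consider the autoregressive TEAM-IV design with nine instruments in place of
ten. There $\varrho_x=0.25$ and $0<\gamma_j^\star\le0.14$, so
$\gamma_{j\mid H}\le0.196$ and $Q<0.44$. The errors have unit variance and
correlation at most $0.6$, so $\Var(d\mid\z_H^\circ,\epsilon)\ge0.64$. Three
pseudo-instruments can therefore produce any apparent causal effect. An analyst
who detects exactly those three, and adjusts for them in two-stage least
squares, obtains that apparent effect in the limit.

\section{Discussion}

When invalid instruments are all of one known kind, the majority threshold does
not depend on how the instruments are correlated. When both kinds are possible,
the dependence graph determines the threshold. It ranges from one half of the
candidates down to none, and no connected graph does better than a chain.

The results have several limitations. The thresholds apply to whole classes of
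models, and a particular distribution may determine the effect beyond them. We
have excluded a candidate that is both pleiotropic and replaced.
Theorem~\ref{thm:est} assumes Gaussian genuine data and a known ordering. Its
threshold is optimal, but we make no such claim for the dependence of
\eqref{eq:rate} on $L$, and we have not studied the method by simulation.
Whether $\kappa(\G)$ can be attained in polynomial time on general graphs
remains open.

\appendix

\section{The domination number determines identification}\label{app:id}

\subsection{Projections follow the graph}

\begin{lemma}\label{lem:proj}
Let $x\notin S$, and let $C$ be the component of $\G[S^c]$ containing $x$. In
the projection of $z_x^\circ$ on $\z_S^\circ$, only indices adjacent to $C$ can
have nonzero coefficients. If $\Omega_{jk}<0$ on every edge, all of these
coefficients are positive.
\end{lemma}

\begin{proof}
With $T=S^c$, the matrix of projection coefficients is
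$-\bO_{TT}^{-1}\bO_{TS}$, and $\bO_{TT}$ is block diagonal over the components
of $\G[T]$. This gives the first claim. In the second case, a block can be
written as $\theta(\mathbf I-\mathbf B)$ with $\theta>0$, where $\mathbf B$ is
nonnegative and irreducible with spectral radius below one. Its inverse
$\theta^{-1}\sum_{k\ge0}\mathbf B^k$ is entrywise positive.
\end{proof}

In the second case, positive first-stage coefficients imply
$\gamma_{j\mid S}\ge\gamma_j^\star>0$ for all $j\in S$.

Let $\mu$ be a mean-zero distribution whose covariance satisfies
Assumption~\ref{ass:model}. We call $\mu$ \emph{regular} if
\begin{enumerate}
\item[(i)] every coefficient allowed to be nonzero by Lemma~\ref{lem:proj} is
nonzero, and
\item[(ii)] for $\z\sim\mu$ and each nonempty $T$, the vector
$\z_T-\E[\z_T\mid\z_{T^c}]$ has nonsingular covariance.
\end{enumerate}
Condition (ii) holds for nonsingular Gaussian distributions and for centered
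genotype distributions with full support. By the lemma, a Gaussian distribution
with $\Omega_{jk}<0$ on every edge is regular. Every graph therefore has a
regular distribution.

\subsection{Sufficiency in Theorem~\ref{thm:id}}

\begin{proof}
Suppose two models with parameters $(\beta,A,P)$ and $(\beta',A',P')$ have the
same observed law, and $\beta\ne\beta'$. Put $\widetilde A=A\cup A'$,
$\widetilde P=P\cup P'$ and $H=[L]\setminus\widetilde P$. The instruments
$\z_H$ are genuine in both models. Let $U$ be the union of the components of
$\G[\widetilde P]$ that meet $\widetilde A$. Then
\begin{equation}\label{eq:U}
|U|\le|\widetilde P|,\qquad c(U)\le|\widetilde A\cap\widetilde P| .
\end{equation}

Suppose $j\notin N[U]\cup\widetilde A\cup\widetilde P$. In the first model, the
projection of $y-\beta d$ on $\z_H$ equals that of
$\sum_{x\in A}\alpha_xz_x^\circ$. An index $x\in A\cap H$ contributes only to
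coordinate $x\ne j$. An index $x\in A\setminus H$ lies in $U$, so by
Lemma~\ref{lem:proj} it contributes only to coordinates in $N[U]$. The
coefficient of $z_j$ is thus zero. By the second model, the same holds for
$y-\beta'd$. Subtracting gives $(\beta'-\beta)\gamma_{j\mid H}=0$, which
contradicts Assumption~\ref{ass:rel}.

The disjoint sets $U$ and $[L]\setminus N[U]$ therefore both lie in
$\widetilde A\cup\widetilde P$, and
\[
w(U)\le|\widetilde A\cup\widetilde P|+|\widetilde A\cap\widetilde P|
=|\widetilde A|+|\widetilde P| .
\]
In case (a) this gives $\kappa(\G)\le2f$. In case (b), together with
\eqref{eq:U}, it gives all three inequalities.
\end{proof}

\subsection{Necessity in Theorem~\ref{thm:id}}

\begin{proof}
It suffices to prove (c). Let $U$ be a set for which the condition fails. Let
$X$ contain one vertex from each component of $\G[U]$, and put
$R=[L]\setminus N[U]$.

\emph{Choice of the invalid sets.} We construct $A,P,A',P'$ so that each vertex
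of $X$ lies in exactly two of them, either $A$ and $P'$ or $A'$ and $P$. Each
vertex of $U\setminus X$ lies in exactly one, which is $P$ or $P'$. Each vertex
of $R$ lies in exactly one, and no other vertex is used.

In case (a), put $X$ in $A\cap P'$, which is possible since
$2c(U)\le w(U)\le2f$. The two models have $2f-2c(U)\ge|U\setminus X|+|R|$
places left. In case (b), we have $c(U)\le2\min(s,t)$. Split $X$ between
$A\cap P'$ and $A'\cap P$ in parts of size at most $\min(s,t)$. This leaves
$2t-c(U)\ge|U\setminus X|$ places in $P$ and $P'$. After placing
$U\setminus X$, there remain $2(s+t)-c(U)-|U|\ge|R|$ places in all.

In both cases the intersections $A\cap P$, $A'\cap P'$, $A\cap A'$ and
$P\cap P'$ are empty. Define $\widetilde A$ and $\widetilde P$ as before.

\emph{Choice of the first stage.} We claim that there are $\mathbf a$ supported
in $\widetilde A$ and $\mathbf g$ supported in $\widetilde P$ with
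\begin{equation}\label{eq:rel}
\bigl[\bS_{SS}^{-1}(\bS\mathbf a+\mathbf g)_S\bigr]_j\ne0
\qquad\text{for all }j\in S\subseteq[L].
\end{equation}
These are finitely many linear functionals of $(\mathbf a,\mathbf g)$, so it is
enough to show that none vanishes identically. We test them on coordinate
vectors $\mathbf e_k$. If $j\in\widetilde A$, the pair $(\mathbf e_j,\mathbf0)$
gives $1$. If $j\in\widetilde P$, the pair $(\mathbf0,\mathbf e_j)$ gives
$(\bS_{SS}^{-1})_{jj}>0$.

Otherwise $j\in N[U]\setminus U$, and there is a path $j,v_1,\dots,v_m$ with
all $v_i\in U\subseteq\widetilde P$ and $v_m\in X\subseteq\widetilde A$. If no
$v_i$ lies in $S$, the pair $(\mathbf e_{v_m},\mathbf0)$ gives the coefficient
of $z_j$ in the projection of $z_{v_m}$ on $\z_S$. If some $v_i$ lies in $S$,
let $v$ be the first. The pair $(\mathbf0,\mathbf e_v)$ gives
$(\bS_{SS}^{-1})_{jv}$, a nonzero multiple of the coefficient of $z_j$ in the
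projection of $z_v$ on $\z_{S\setminus\{v\}}$. Both coefficients are nonzero by
condition (i). The claim follows.

\emph{Construction of the two models.} Draw $\z\sim\mu$. Obtain $\z^{(1)}$ from
$\z$ by redrawing the coordinates in $P$ from their conditional distribution
given $\z_{P^c}$. Obtain $\z^{(2)}$ in the same way from $P'$, independently
given $\z$. Both vectors have distribution $\mu$. Define
\[
\boldsymbol\xi=\z_P-\E[\z_P\mid\z_{P^c}],
\qquad
\boldsymbol\zeta=\z^{(2)}_{P'}-\E[\z_{P'}\mid\z_{(P')^c}].
\]
Both have conditional mean zero given $\z^{(1)}$. Write $\mathbf a=\ba-\ba'$,
with $\ba$ supported in $A$ and $\ba'$ in $A'$, and put
\[
r=\z^\top\ba+\mathbf u^\top\boldsymbol\xi+\mathbf v^\top\boldsymbol\zeta+e,
\]
where $e$ is independent standard normal noise. Since $A\cap P=\emptyset$, we
have $\E[r\mid\z^{(1)}]=\z^{(1)\top}\ba$.

The vector $\Cov(\z^{(2)},r)-\bS\ba$ vanishes outside $\widetilde P$. On $P$ it
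equals $\Var(\boldsymbol\xi)\mathbf u$. On $P'$ it equals
$\Var(\boldsymbol\zeta)\mathbf v$ plus a term not involving $\mathbf v$. By
condition (ii), we can choose $\mathbf u$ and then $\mathbf v$ so that
$\Cov(\z^{(2)},r)=\bS\ba+\mathbf g$. Exchanging the roles of the two models
gives $r'$ with
\[
\E[r'\mid\z^{(2)}]=\z^{(2)\top}\ba',
\qquad
\Cov(\z^{(1)},r')=\bS\ba'-\mathbf g .
\]

Set $d=(r-r')/(\beta'-\beta)$ and $y=\beta d+r=\beta'd+r'$.
Assumption~\ref{ass:model} holds for $(\z^{(1)},\beta,\ba)$ and for
$(\z^{(2)},\beta',\ba')$. Both $\z^{(1)}$ and $\z^{(2)}$ have covariance
$(\bS\mathbf a+\mathbf g)/(\beta'-\beta)$ with $d$, so \eqref{eq:rel} gives
Assumption~\ref{ass:rel}. Both models have the observed variables $(y,d,\z)$,
with pseudo-instrument sets $P$ and $P'$ respectively.
\end{proof}

\section{Connected graphs require two thirds to be valid}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
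Take a spanning tree and successively delete $L\bmod3$ leaves. While some
remaining tree has an edge that splits it into two parts of sizes divisible by
three, cut that edge. We obtain disjoint trees whose sizes are divisible by
three and which have no such edge.

Root one of these trees, of size $m$, at a leaf. We claim that the subtree
formed by any nonroot vertex and its descendants has at most $3\ell-1$
vertices, where $\ell$ is its number of childless vertices. This holds for a
single vertex. For a vertex with $k\ge2$ children, induction gives size at most
$1+3\ell-k\le3\ell-1$. For a vertex with one child, induction gives size at
most $3\ell$, and the size is not divisible by three. This proves the claim.

Applied to the child of the root, the claim shows that the tree has at least
$m/3+1$ leaves, counting the root. Its other vertices form a connected
dominating set of size at most $2m/3-1$. Let $U$ be the union of these sets
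over all the trees. Then $c(U)$ is at most the number of trees, and $N[U]$
misses at most the deleted leaves. Hence
\[
w(U)\le2\lfloor L/3\rfloor+(L\bmod3)=\lceil2L/3\rceil .
\]

For the path, each component of $\G[U]$ has at most two outside neighbors, so
$w(U)\ge L-c(U)$. Also $w(U)\ge2c(U)$, and thus $3w(U)\ge2L$. Finally,
$2f<\lceil2L/3\rceil$ is equivalent to $3f<L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:designs}]
Without edges, $w(U)=L+|U|$. For the complete graph, $w(\emptyset)=L$ and
$w(U)=|U|+1$ otherwise. This gives the first and third rows. It also gives the
statement about blocks, since $\kappa$ is additive over components.

For the path, put $m=\min(s,t)$. A set satisfying the inequalities in
Theorem~\ref{thm:id}(b) has $c(U)\le2m$, so $L\le w(U)+c(U)\le2(s+t)+2m$.
Conversely, suppose $L\le2(s+t)+2m$. Let $h=\min(2m,\lfloor L/3\rfloor)$ and
$U=\{3i-1:1\le i\le h\}$, so that $|U|=c(U)=h$ and $w(U)=L-h$. If $h=2m$, then
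$w(U)\le2(s+t)$. Otherwise $L<6m$ and $w(U)=\lceil2L/3\rceil\le4m\le2(s+t)$.

For adjacency range $q$, a component with $u\ge1$ vertices has a closed
neighborhood of size at most $(u+1)q+1\le(q+\frac12)(u+1)$. Thus
$L\le(q+\frac12)w(U)$ for every $U$, and $L>(2q+1)f$ implies $2f<\kappa(\G)$.
If $L\le(2q+1)f$, some $U$ with $|U|\le f$ has $N[U]=[L]$, and then
$w(U)\le2f$.
\end{proof}

\section{Windows of three attain the threshold}

\subsection{Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:est}(a)]
Consider the windows formed from the genuine columns, before any replacement.
There are $\binom{L+2}{3}\le L^3$ of them, and the non-dummy columns of each
are linearly independent almost surely. By Lemma~\ref{lem:proj}, the population
partial correlation in the admissibility test is zero. If no index of $A^\star$
lies strictly between $i$ and $k$, so is the one in the flagging test at
$\beta^\star$.

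For Gaussian data, a sample partial correlation whose population value is zero
is distributed as one coordinate of a uniform unit vector. Here the dimension
is $\nu\ge n-2$. Such a coordinate exceeds $\lambda$ in absolute value with
probability at most $2e^{-\nu\lambda^2/2}$ \citep[Lemma~2.2]{ball1997}. An
admissibility test with a dummy endpoint is passed automatically. All these
tests are therefore passed with probability at least
$1-4L^3e^{-(n-2)\lambda^2/2}=1-\eta$.

On this event, whatever $P^\star$ is, drop exactly $P^\star$. Every resulting
window is admissible. Since $A^\star\cap P^\star=\emptyset$, only centers in
$A^\star$ can be flagged. The cost is at most $f^\star$.
\end{proof}

\subsection{Exclusion of distant effect values}

\begin{proof}[Proof of Theorem~\ref{thm:est}(b)]
Below, $C$ denotes constants depending only on $\bar\rho$. Since
$\gamma_{\min}\le\sigma_d$, we have $\lambda\le c_0$, and we take $c_0\le1$
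sufficiently small. Write
$\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/n$.

\emph{Step 1: sample moments.} Standardize $z_1^\circ,\dots,z_L^\circ$, $d$ and
$y-d\beta^\star$ to unit variance. By \citet[Lemma~1]{laurent2000},
\[
\mathbb P\bigl(|\chi_n^2/n-1|>2\sqrt{x/n}+2x/n\bigr)\le2e^{-x}.
\]
Apply this with $x=\log(4L^3/\eta)$ to the sum and the difference of each pair
of these variables. There are $(L+2)(L+3)/2\le L^3$ pairs, allowing repetition.
By polarization, with probability at least $1-\eta$ all their sample second
moments are within $3\lambda$ of the population values. The rest of the proof
is deterministic on this event.

Fix $b$ and put $M=\sigma_r+|b-\beta^\star|\sigma_d$. Rescale every nonzero
observed column $\z_j$ to unit sample norm, which changes no test. Define
\[
\widehat\rho_{jk}=\langle\z_j,\z_k\rangle,
\qquad
m_j=\langle\z_j,\mathbf y-b\mathbf d\rangle ,
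\]
with value zero for dummy indices. The sample norm of $\mathbf y-b\mathbf d$ is
at most $2M$, so $|m_j|\le2M$ for all $j$. For genuine columns,
$\widehat\rho_{jk}$ and $m_j$ are within $C\lambda$ and $C\lambda M$ of their
population values. Correlations in a chain are products of neighboring ones.
With $\rho_1=(1+\bar\rho)/2$, it follows that
\begin{equation}\label{eq:rho1}
|\widehat\rho_{jk}|+\lambda\le\rho_1
\qquad\text{for distinct }j,k\notin P^\star .
\end{equation}

\emph{Step 2: a window statistic.} For $|p|<1$, define
\[
F(p;u,v)=\frac{p(pu-v)}{1-p^2},
\qquad
h_{ijk}=m_j+F(\widehat\rho_{ij};m_j,m_i)+F(\widehat\rho_{jk};m_j,m_k).
\]
With $p=\widehat\rho_{ij}$ and $q=\widehat\rho_{jk}$,
\begin{equation}\label{eq:h}
(1-p^2)(1-q^2)h_{ijk}=(1-p^2q^2)m_j-p(1-q^2)m_i-q(1-p^2)m_k .
\end{equation}
Comparing the coefficients of $m_i$, $m_j$ and $m_k$ gives an identity that
eliminates the center:
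\begin{equation}\label{eq:elim}
F(pq;m_i,m_k)-F(p;m_i,m_j)=\frac{p(1-q^2)}{1-p^2q^2}\,h_{ijk}.
\end{equation}

Suppose the window is admissible and its center is not flagged. Let
$g=\widehat\rho_{ik}$. Admissibility gives $|p|,|q|,|g|<1$ and
$|g-pq|\le\lambda$. If $\mathbf e$ is the residual of $\z_j$ on $(\z_i,\z_k)$,
then
\[
(1-g^2)\langle\mathbf e,\mathbf y-b\mathbf d\rangle
=(1-g^2)m_j-(p-qg)m_i-(q-pg)m_k .
\]
Since $j$ is not flagged, the left side is at most $2\lambda M$ in absolute
value. Replacing $g$ by $pq$ changes the right side by at most $8\lambda M$.
Hence, by \eqref{eq:h},
\begin{equation}\label{eq:small}
(1-p^2)(1-q^2)|h_{ijk}|\le10\lambda M .
\end{equation}

\emph{Step 3: counting.} Take a retained sequence whose cost at $b$ is less
than $L-2f^\star$. Give each $v\in[L]$ the weight
\[
\omega(v)=2\cdot\mathbf 1\{v\in A^\star\cup P^\star\}
+\mathbf 1\{v\text{ is dropped or flagged}\},
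\]
so that $\sum_v\omega(v)<L$. Let $H$ be the set of retained candidates outside
$P^\star$. A \emph{gap} is the possibly empty set of indices strictly between
two consecutive elements of $H\cup\{0,L+1\}$, which we call its endpoints.
Every index in a gap has weight at least one. The \emph{excess} of a gap is the
sum of $\omega(v)-1$ over its indices. We let each gap \emph{spoil} some of its
endpoints, as follows.

A gap of excess zero consists of dropped indices outside $A^\star$. It spoils
neither endpoint.

A gap of excess one contains one index $k$ of weight two. This index is
retained and unflagged, and so belongs to $P^\star$. All other indices of the
gap are dropped, and none of its indices is in $A^\star$. The gap spoils an
endpoint $j$ if $\widehat\rho_{jk}^{\,2}>\rho_1$. If the endpoints are $j<j'$,
then $(j,k,j')$ is admissible, and \eqref{eq:rho1} gives
$|\widehat\rho_{jk}\widehat\rho_{kj'}|\le\rho_1$. So at most one endpoint is
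spoiled.

A gap of excess at least two spoils both endpoints.

No gap spoils more endpoints than its excess. If every element of $H$ were
spoiled or had positive weight, we would therefore have $\sum_v\omega(v)\ge L$.
Hence some $j\in H$ is unspoiled and has weight zero.

\emph{Step 4: the unspoiled instrument.} Let $l<j<r$ be the neighbors of $j$ in
$H\cup\{0,L+1\}$, and let $i<j<k$ be its neighbors in the retained sequence.
Both gaps at $j$ have excess at most one, so no index strictly between $l$ and
$r$ is in $A^\star$. By \eqref{eq:rho1} and the definition of spoiling,
$\widehat\rho_{ij}^{\,2}$ and $\widehat\rho_{jk}^{\,2}$ are at most $\rho_1$.
Since $j$ is unflagged, \eqref{eq:small} gives $|h_{ijk}|\le C\lambda M$.

If $k\ne r$, then $(j,k,r)$ is admissible with an unflagged center. Put
$p=\widehat\rho_{jk}$ and $q=\widehat\rho_{kr}$. By \eqref{eq:elim} and
\eqref{eq:small} for this window,
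\[
|F(pq;m_j,m_r)-F(p;m_j,m_k)|
\le\frac{10\lambda M}{(1-p^2)(1-p^2q^2)}
\le\frac{10\lambda M}{(1-\rho_1)^2}.
\]
The numbers $pq$ and $\widehat\rho_{jr}$ lie in $[-\rho_1,\rho_1]$ and differ
by at most $\lambda$. On that interval $F(\,\cdot\,;m_j,m_r)$ has Lipschitz
constant at most $CM$. Thus
\[
|F(\widehat\rho_{jr};m_j,m_r)-F(\widehat\rho_{jk};m_j,m_k)|\le C\lambda M .
\]
This is trivial if $k=r$, and the same argument applies to the left of $j$.
Therefore $|h_{ljr}|\le C\lambda M$.

The indices $l,j,r$ are genuine or dummy. By Step 1, $h_{ljr}$ is within
$C\lambda M$ of the same expression in population moments. That expression is
the row for $j$ of the inverse correlation matrix of the chain on
$S=\{l,j,r\}\cap[L]$, applied to the covariances with $y-bd$. It is thus the
coefficient of $z_j^\circ$ in the projection of $y-bd$ on $\z_S^\circ$. By
Lemma~\ref{lem:proj}, this coefficient is $(\beta^\star-b)\gamma_{j\mid S}$. We
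conclude that
\[
|b-\beta^\star|\gamma_{\min}
\le C\lambda\bigl(\sigma_r+|b-\beta^\star|\sigma_d\bigr).
\]
Taking $c_0\le1/(2C)$ proves \eqref{eq:rate}.

For the last statement of the theorem, $f^\star\le f<L/3$ implies
$f<L-2f^\star$. On the event in (a), we also have
$\widehat N(\widehat\beta)\le\widehat N(\beta^\star)\le f$.
\end{proof}

\section{Construction of the pseudo-instruments in a chain}

\begin{proof}[Proof of Proposition~\ref{prop:attack}]
By Lemma~\ref{lem:proj}, all $\gamma_{j\mid H}$ are positive. Put
$\delta=\beta^\star-b$. For $x\in X$ and $p\in(\varrho_x,1)$, set
$q=\varrho_x/p$ and
\[
u_x=\frac{p(1-q^2)}{1-\varrho_x^2},\qquad
v_x=\frac{q(1-p^2)}{1-\varrho_x^2},\qquad
\sigma_x^2=\frac{(1-p^2)(1-q^2)}{1-\varrho_x^2}.
\]
The ratio $u_x/v_x$ takes every positive value as $p$ varies. We can therefore
choose $p$ and $\alpha_x$ so that
$\alpha_x(u_x,v_x)=\delta(\gamma_{x-1\mid H},\gamma_{x+1\mid H})$. Since
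$\sigma_x^2=u_xv_x(1-\varrho_x^2)/\varrho_x$, we have
$\sum_x\alpha_x^2\sigma_x^2=\delta^2Q$.

Let $\xi$ and $\zeta$ be the residuals of $y-bd$ and $d$ on $\z_H^\circ$. Their
joint covariance is nonsingular. Because $\delta^2Q<\Var(\xi)$, there is a
standard normal vector $(e_x)_{x\in X}$, jointly Gaussian with the data and
independent of $\z_H^\circ$, with $\Cov(e_x,\xi)=\alpha_x\sigma_x$. The
covariances $g_x=\Cov(e_x,\zeta)$ may be chosen freely in a nonempty open set.
Indeed, making $(e_x)$ and $\zeta$ conditionally independent given $\xi$ yields
a positive definite joint covariance, and positive definiteness is an open
condition.

Keep $\z_H=\z_H^\circ$ and define
\[
z_x=u_xz_{x-1}+v_xz_{x+1}+\sigma_xe_x,\qquad x\in X .
\]
Then $\z$ is a Gaussian chain with positive neighboring correlations, which on
the two sides of $x$ are the chosen $p$ and $q$. Every element of $H$ is
adjacent to exactly one element of $X$, so
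\[
y-bd-\sum_{x\in X}\alpha_xz_x=\xi-\sum_{x\in X}\alpha_x\sigma_xe_x .
\]
The right side is uncorrelated with $\z_H$ and with each $e_x$, and hence
independent of $\z$. Assumption~\ref{ass:model} therefore holds with $\z$ as
the genuine instruments and with effect $b$.

It remains to check relevance. The projection of $d$ on $\z$ is
$\sum_{j\in H}\gamma_{j\mid H}z_j+\sum_xg_xe_x$. Each coefficient in
Assumption~\ref{ass:rel} for the new model is thus an affine function of
$(g_x)$. At small positive values of the $g_x$, this linear combination has
positive coefficients on all of $\z$, so all the affine functions are positive
there by Lemma~\ref{lem:proj}. None vanishes identically, and almost every
choice in the open set satisfies Assumption~\ref{ass:rel}.

The last two claims follow from continuity in $b$ and from
$\Var(\epsilon+\delta d\mid\z_H^\circ)\ge
\delta^2\Var(d\mid\z_H^\circ,\epsilon)$.
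\end{proof}

\end{document}
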